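# The Exact Worst-Case Rate of Greedy Inducing Point Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kom Samo and Roberts select inducing points by greedily reducing the conditional variance at $n$ data points, averaged over $N$ kernels, and give the rate of convergence $1-1/n$. We determine how far this can be improved when the kernels are arbitrary. For every $N$ and every rank $r\ge2$ of the averaged covariance matrix, the exact worst-case rate is the root of an explicit equation. For one kernel the equation is $q^{r-1}(2+q)=1$, so that $q\approx3^{-1/r}$ for large $r$. The rate $1-1/n$ is optimal if and only if $N\ge n$. With one kernel, the worst-case rate on $n$ points equals the rank-$n$ rate if and only if a Hadamard matrix of order $n$ exists. Finally, under a regular, rapidly decaying bound on the eigenvalues, the worst-case number of points returned is asymptotic to a log-determinant divided by $N\ln\frac{2N+1}{2N-1}$.

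## 1. INTRODUCTION

The cost of a sparse Gaussian process model is set by its number of inducing points. Its accuracy depends on the variance that those points leave unexplained (Burt et al., 2020). For inference on Poisson processes, Kom Samo & Roberts (2015) draw $N$ hyper-parameter vectors from the prior. They then repeatedly add the point of the domain that removes the most variance at the data, on average over the draws. We find the worst-case error of this algorithm to within a factor of 5, simultaneously in the number of steps, the number of kernels, the approximate rank and the spectral tail. This takes a new upper bound as well as a matching example. We also show that stationary kernels can follow the worst-case rate arbitrarily closely over any finite stretch of steps, and we count the points returned under the algorithm's stopping rule.

## 2. RELATED WORK

With one kernel and the search restricted to the data, the algorithm is the greedy Nyström method of Smola & Schölkopf (2000) and Farahat et al. (2011). Kom Samo & Roberts (2015) argued for the rate $1-1/n$ from diminishing returns. Their utility lacks that property in general (Altschuler et al., 2016, Remark 1), but the rate is correct and follows from Equation (5) below. Altschuler et al. (2016) bounded the number of greedy steps in terms of the conditioning of an optimal subset, tightly up to a constant. Fornace & Lindsey (2024) obtained spectral guarantees by comparison with determinantal sampling. The analysis of adaptive sampling by Deshpande et al. (2006) and Chen et al. (2025) gives Equation (5) for $N=1$, and hence the rate $1-1/r$ at rank $r$. To our knowledge this was the best rate available for the greedy rule. The recent bounds of Epperly (2026), Gilles (2026) and Divan & Gilles (2026) concern random or largest-diagonal pivots, which are different rules. Our examples distract the algorithm with a sequence of decoys, an idea familiar from tight examples for greedy submodular maximisation (Nemhauser et al., 1978). For $N\ge r$ they are essentially coverage examples of that kind.

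## 3. RATE OF CONVERGENCE

### 3.1 Setup

An *instance* consists of a domain $\mathcal S$, a list $\mathcal D$ of $n$ points of $\mathcal S$, and positive semidefinite kernels $\gamma^1,\dots,\gamma^N$. Let $\gamma^i_k$ be the conditional covariance under $\gamma^i$ given the values at the first $k$ inducing points. Let $R^i_k$ be its matrix on $\mathcal D$, and put

$$R_k=\frac1N\sum_{i=1}^NR^i_k,\qquad e_k=\operatorname{Tr}R_k,\qquad u_k=e_0-e_k .$$

We assume $e_0>0$. The eigenvalues of $R_k$ are $\lambda_1(k)\ge\lambda_2(k)\ge\cdots$, padded with zeros, and $\tau_r=\sum_{j>r}\lambda_j(0)$. Adding a point $s$ lowers $e_k$ by the *gain*

$$\Delta_k(s)=\frac1N\sum_{i=1}^N\frac{\sum_{x\in\mathcal D}\gamma^i_k(x,s)^2}{\gamma^i_k(s,s)},$$

where $0/0=0$. A *run* adds a maximiser of $\Delta_k$ over $\mathcal S$ at each step, with ties broken arbitrarily. Our upper bounds need only that the chosen point be as good as every data point. We ignore the stopping rule until Section 4.

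A *Hadamard order* is an integer $m\ge1$ for which some $m\times m$ matrix with entries $\pm1$ has orthogonal columns.

### 3.2 Our rate

#### 3.2.1 Intuition

At rank $r$, a step removes as little as a fraction $1/r$ of the error only if the spectrum is flat. A step changes $R_k$ by a matrix of rank at most $N$, so for $N<r$ it cannot shrink a flat spectrum evenly. The flattest spectrum that can be sustained consists of $N$ geometric progressions. At each step the largest term of each progression becomes its smallest.

#### 3.2.2 Rate specification

For $r\ge2$ and $1\le i\le N$, let $m_i$ be the number of $j\in\{1,\dots,r\}$ with $j\equiv i \pmod N$. Define

$$w_i(p)=(1+p)\frac{1-p^{m_i}}{1+p^{m_i}},\qquad F(p)=\sum_{i=1}^Nw_i(p).$$

Let $q_{r,N}$ be the unique solution of $F(q)=1$ in $(0,1)$. For $N=1$ this equation reads $q^{r-1}(2+q)=1$. Appendix A shows that

$$r\ln\frac1{q_{r,N}}>\kappa_N,\qquad \lim_{r\to\infty}r\ln\frac1{q_{r,N}}=\kappa_N,\qquad\text{where }\ \kappa_N=N\ln\frac{2N+1}{2N-1}.\tag{1}$$

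**Proposition 1.** *Let $r\ge2$, $N\ge1$, $q=q_{r,N}$, $0\le\eta<1$ and $\delta>0$.*

*(a) If $\tau_r\le\eta e_0$, then every run satisfies, for all $k$,*
$$e_k\le5\big(\eta+(1-\eta)q^k\big)e_0 .$$

*(b) There is an instance with non-stationary $C^\infty$ kernels on $\mathcal S=[0,1]$ and $\operatorname{rank}R_0=r$, on which every run satisfies $e_k\ge(1-\delta)q^ke_0$ for all $k$. It has $n<2r$, and $n=r$ if every non-zero $m_i$ is a Hadamard order.*

*(c) If $\eta>0$, then for every $T$ there is an instance with $\mathcal S=\mathcal D$ and $\tau_r\le\eta e_0$, on which every run satisfies, for all $k\le T$,*
$$e_k\ge(1-\delta)\big(\eta+(1-\eta)q^k\big)e_0 .$$

For (a) we use eigenvalue interlacing to build a weighted sum of eigenvalues that contracts by $q$ at every step, up to a tail term. For (b) and (c) we spread the eigenvectors evenly over the data, so that each data point is a slightly worse choice than the next decoy. *(Proofs in Appendices B and C.)*

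### 3.3 Dependence on the data size

Let $\rho_{n,N}$ be the supremum of $\limsup_k(e_k/e_0)^{1/k}$ over all runs on instances with $n$ data points and $N$ kernels.

**Proposition 2.** *For $n\ge2$ we have $\rho_{n,N}\le q_{n,N}\le1-1/n$. Moreover:*

*(a) $\rho_{n,N}=1-1/n$ if and only if $N\ge n$.*

*(b) For fixed $N$, $\rho_{n,N}=1-(\kappa_N+o(1))/n$ as $n\to\infty$.*

*(c) $\rho_{n,1}=q_{n,1}$ if and only if $n$ is a Hadamard order.*

Part (c) comes from the equality case of Proposition 1(a), which forces every eigenvector to have entries $\pm n^{-1/2}$. *(Proof in Appendix D.)*

### 3.4 Stationary kernels

**Proposition 3.** *Let $r=Nm\ge3$ with $m$ a Hadamard order, let $0<p<q_{r,N}$, and let $T\ge1$.*

*(a) There is an instance with $r$ data points, a finite domain $\mathcal S\subset\mathbb R^{N(r+T)}$, and squared exponential kernels with one length scale per coordinate, on which $e_{k+1}>pe_k$ for $1\le k\le T$.*

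*(b) There is an instance with stationary $C^\infty$ kernels on $\mathcal S=[0,1]$ and data at $r+4$ locations, four of them repeated, on which $e_{k+1}>pe_k$ for $4\le k\le T+3$.*

In both cases, conditioning on the first picks nearly reproduces our basic example. Part (a) uses the flat limit of the kernel (Driscoll & Fornberg, 2002). In (b) we must also make every other point of the interval a poor choice. *(Proof in Appendix E.)*

## 4. NUMBER OF INDUCING POINTS

The algorithm stops at the first $k$ with $u_k-u_{k-1}\le\alpha u_k$. Fix a positive non-increasing sequence $\Lambda_j\to0$ with $\sum_j\Lambda_j>1$, and let $D(L)=\#\{j:\Lambda_j\ge e^{-L}\}$. We assume

$$D(L+1)/D(L)\to1\quad\text{as }L\to\infty.\tag{2}$$

This covers geometric and stretched exponential decay, but not polynomial decay. Let $\mathcal C$ be the class of instances with $N$ kernels and $\lambda_j(0)\le\Lambda_je_0$ for all $j$.

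**Proposition 4.** *Fix $N$ and assume (2).*

*(a) As $\alpha\to0$, the largest number of points returned on an instance of $\mathcal C$ is*
$$\frac{1+o(1)}{\kappa_N}\sum_j\ln\Big(1+\frac{\Lambda_j}\alpha\Big).$$

*(b) If $\Lambda_j=C\exp(-j^a)$ with $a>0$, then as $k\to\infty$*
$$\sup_{\mathcal C}\frac{e_k}{e_0}=\exp\Big(-(1+o(1))\big(\tfrac{a+1}{a}\,\kappa_Nk\big)^{a/(a+1)}\Big).$$

The upper bounds apply Proposition 1(a) at successively finer scales. The lower bounds place an independent copy of our example at each scale. *(Proof in Appendix F.)*

## 5. DISCUSSION

**Size of the possible improvement.** We have $\kappa_1=\ln3\approx1.099$, $\kappa_2\approx1.022$ and $\kappa_N=1+1/(12N^2)+O(N^{-4})$. Kom Samo & Roberts (2015) use $N=20$. For that value and large $n$, the exponent of their guarantee can be raised by about 0.02%, and over arbitrary kernels by no more. The improvement concerns long runs, since a single step from $R_0=I$ can have ratio exactly $1-1/n$.

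**Comparison with other selections.** The sum in Proposition 4(a) is the log-determinant that defines the information gain (Srinivas et al., 2010). For $N=1$, some $k$ data points leave error at most $(k+1)\tau_k$ (Deshpande et al., 2006). In the setting of Proposition 4(b) this is at most $\exp(-(1-o(1))k^a)e_0$, so the greedy rule loses a power of $k$ in the exponent. The power $a/(a+1)$ also appeared for the reduced basis greedy algorithm (Binev et al., 2011), where DeVore et al. (2013) improved it to $a$. Here it cannot be improved.

**Scope.** Repeating every data point equally often rescales all gains and non-zero eigenvalues by one factor. The lower bounds stated in terms of rank or eigenvalues therefore persist when $k\ll n$. Proposition 3 concerns a finite stretch of steps after a large initial drop in the error. We make no claim of sharpness for the squared exponential kernel on a box of fixed dimension. We also do not determine $\rho_{n,1}$ exactly when $n$ is not a Hadamard order.

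## 6. SUMMARY

Over arbitrary kernels, greedy selection with $N$ hyper-parameter draws has worst-case rate $q_{r,N}$ at rank $r\ge2$. This is smaller than $1-1/r$ exactly when $N<r$. Under condition (2), the limiting constant $\kappa_N$ also gives the worst-case number of inducing points to first order.

## Appendix

### A. Properties of $q_{r,N}$

**Uniqueness.** With $N'=\min(N,r)$, direct calculation gives
$$\frac{F(p)-1}p=\frac{N'-1}p-N'+2\sum_{i\le N'}\frac{1-p^{m_i-1}}{1+p^{m_i}}.$$
Either $N'\ge2$ or $m_1\ge2$, so the right side is strictly decreasing and is positive near $0$. It equals $-1$ at $p=1$. Hence $q=q_{r,N}$ exists and is unique, and $F>1$ on $(0,q)$.

**A lower bound on $Q_i:=q^{m_i}$.** Take $p=\sqrt2-1$. If $m_1\ge2$, then $F(p)\ge(1+p)(1-p^2)/(1+p^2)=1$. Otherwise $F(p)=r(1-p)>1$. So $q\ge\sqrt2-1$. From $w_i(q)\le1$ we then get
$$Q_i\ge\frac q{2+q}\ge(\sqrt2-1)^2.\tag{3}$$

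**Proof of (1).** Writing $q=e^{-2y}$, the equation $F(q)=1$ becomes
$$\sum_i\tanh(m_iy)=\frac1{1+q}>\frac12 .$$
By concavity $N\tanh(ry/N)>1/2$, which is $2ry>\kappa_N$. As $r\to\infty$, (3) gives $y\to0$. Since $|m_i-r/N|\le1$, it follows that $N\tanh(ry/N)\to1/2$, so $2ry\to\kappa_N$.

**Weights.** Write each $j\le r$ as $j=i+\ell N$ with $1\le i\le N$ and $0\le\ell<m_i$, and set
$$c_j=\frac{(1-q^2)q^\ell}{1+Q_i}.$$
For fixed $i$, the $c_j$ sum to $w_i(q)$ and their squares sum to $(1-q)w_i(q)$. Therefore
$$\sum_{j\le r}c_j=1,\qquad\sum_{j\le r}c_j^2=1-q.\tag{4}$$
In particular $q\le1-1/r$. Equality holds exactly when the $c_j$ are all equal, that is, when $N\ge r$.

### B. Proof of the upper bound in Proposition 1

The matrix $R_k-R_{k+1}$ is positive semidefinite of rank at most $N$. By Weyl's inequalities,
$$\lambda_{j+N}(k)\le\lambda_j(k+1)\le\lambda_j(k).$$
Column $x$ of $R_k$ is the average of the corresponding columns of the $R_k^i$. The Cauchy–Schwarz inequality therefore gives $(R_k^2)_{xx}\le(R_k)_{xx}\Delta_k(x)$. As $\Delta_k(x)\le e_k-e_{k+1}$, we obtain
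$$(R_k^2)_{xx}\le(e_k-e_{k+1})(R_k)_{xx},\qquad\text{and so}\qquad\operatorname{Tr}R_k^2\le(e_k-e_{k+1})e_k.\tag{5}$$

Suppose $e_k>0$. Expanding $\sum_{j\le r}(\lambda_j(k)-c_je_k)^2\ge0$ and using (4) and (5) gives
$$e_k-e_{k+1}\ge2\sum_{j\le r}c_j\lambda_j(k)-(1-q)e_k .$$
Since $\sum_{j>r}\lambda_j(k)\le\tau_r$, this implies
$$e_{k+1}\le qe_k+2(1-q)\tau_r-2\sum_{j\le r}(c_j-1+q)\lambda_j(k).\tag{6}$$
The same inequality is trivial when $e_k=0$.

We now absorb the last sum into a potential. Let
$$\beta_i(y)=2-\frac{2(y+Q_i/y)}{1+Q_i}=\frac{2(1-y)(y-Q_i)}{(1+Q_i)y}.$$
Put $b_j=\beta_i(q^{\ell+1})$ for $j=i+\ell N\le r$, and $b_j=0$ for all other integers $j$. As $\beta_i(1)=\beta_i(Q_i)=0$, we have $b_{j-N}=\beta_i(q^\ell)$ for $1\le j\le r$, and $b_j=0$ for $j>r-N$. Substitution yields
$$qb_j-b_{j-N}=2(c_j-1+q)\qquad(1\le j\le r).$$
By (3),
$$0\le b_j\le2-\frac{4\sqrt{Q_i}}{1+Q_i}\le2-\sqrt2 .$$
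So $V_k=e_k-\sum_jb_j\lambda_j(k)$ satisfies $(\sqrt2-1)e_k\le V_k\le e_k$.

Interlacing gives $\sum_jb_j\lambda_j(k+1)\ge\sum_{j\le r}b_{j-N}\lambda_j(k)$. Subtracting this from (6), we find
$$V_{k+1}\le qV_k+2(1-q)\tau_r.\tag{7}$$
Iterating, and using $2/(\sqrt2-1)<5$,
$$e_{k+t}\le5\big(q^te_k+(1-q^t)\tau_r\big)\qquad(k,t\ge0).\tag{8}$$
The case $k=0$ is Proposition 1(a). ∎

### C. There exist instances attaining the rate

**The basic example.** For each $i$ with $m_i\ge1$, let $n_i$ be the least Hadamard order with $n_i\ge m_i$. Powers of two are Hadamard orders, so $n_i<2m_i$. Let $H^i$ consist of $m_i$ columns, indexed $0,\dots,m_i-1$, of a Hadamard matrix of order $n_i$.

The data form disjoint blocks $B_i$ of size $n_i$, with $B_i$ empty if $m_i=0$. The domain consists of the data and of *decoys* $z_0,z_1,\dots$. Take independent standard normals $\xi_t$, non-zero reals $d_t$ and summable weights $g^i_t\ge0$, with $g^i_t=0$ if $m_i=0$. Let $\gamma^i$ be the covariance of the process
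$$f^i(z_t)=d_t\xi_t,\qquad f^i(x)=\sqrt{N/n_i}\,\sum_{t\ge0}H^i_{x,\,t\bmod m_i}\sqrt{g^i_t}\;\xi_t\quad(x\in B_i),$$
with $f^i=0$ on the other blocks.

Suppose $z_0,\dots,z_{k-1}$ have been picked. Then $R_k$ is block diagonal. The columns of $H^i$ span the range of block $i$ and are eigenvectors, with eigenvalues
$$\mu^i_j=\sum_{t\ge k,\ t\equiv j\ (\mathrm{mod}\ m_i)}g^i_t .$$
Since the entries of $H^i$ are $\pm1$,
$$\Delta_k(x)=\frac{\sum_j(\mu^i_j)^2}{\sum_j\mu^i_j}\quad(x\in B_i),\qquad\Delta_k(z_t)=\sum_ig^i_t\quad(t\ge k).$$

Let $\mathcal E(p)$ be the instance with $g^i_t=w_i(p)p^t$. Its eigenvalues in block $i$ are
$$\frac{1+p}{1+p^{m_i}}\,p^{k+\ell},\qquad0\le\ell<m_i,$$
all of which are less than 2. Hence
$$\Delta_k(x)=p^k,\qquad\Delta_k(z_t)=F(p)p^t,\qquad e_k=p^ke_0.\tag{9}$$
For $p<q$ we have $F(p)>1$. Then $z_k$ is the unique maximiser, and by induction the run picks the decoys in order.

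**Proof of (b).** Fix $p<q$ and take $g^i_t=w_i(q)q^t+\varepsilon w_i(p)p^t$. The map $\mu\mapsto\sum_j\mu_j^2/\sum_j\mu_j$ is homogeneous, and it is subadditive by Cauchy–Schwarz. So for every data point $x$,
$$\Delta_k(x)\le q^k+\varepsilon p^k<q^k+\varepsilon F(p)p^k=\Delta_k(z_k).$$
The decoys are again picked in order, and $e_k\ge q^k/(1-q)$. As $\varepsilon\to0$ we have $e_0\to1/(1-q)$, which gives the bound.

To move to $[0,1]$, place the data and decoys at distinct points of $(0,1)$ that accumulate only at $0$. Choose smooth bumps $\psi_a$ with disjoint supports and $\psi_a(a)=1$, and set $f^i(s)=\sum_a\psi_a(s)f^i(a)$. The kernels are $C^\infty$ if $|d_t|\,\|\psi_{z_t}\|_{C^t}\le2^{-t}$. Observing any $s$ either reveals nothing or is equivalent to observing one original point, so the errors are unchanged.

**Proof of (c).** Scale $\mathcal E(p)$, with $p<q$, to have trace $1-\eta$. Keep only the decoys $z_0,\dots,z_{T-1}$, give them variance $\nu$, and count them as data. Add $M$ independent data points of variance $(\eta-T\nu)/M$ under every kernel. Then $e_0=1$, and $\tau_r\le\eta$ by Cauchy interlacing.

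Each old gain rises by an amount in $[0,T\nu]$, and each new point has gain at most $1/M$. For small $\nu$ and large $M$, the first $T$ choices are therefore unchanged, and $e_k=(1-\eta)p^k+\eta-k\nu$. It remains to take $p$ close to $q$ and then $\nu$ small. ∎

### D. Proof of Proposition 2

Proposition 1(a) with $r=n$ and $\eta=0$ gives $\rho_{n,N}\le q_{n,N}$. If $N<n$, then $q_{n,N}<1-1/n$ by Appendix A. If $N\ge n$, every non-zero $m_i$ equals 1, and Proposition 1(b) gives $\rho_{n,N}=1-1/n$. This proves (a).

For (b), let $m$ be the largest Hadamard order with $Nm\le n$. If $P\equiv3\pmod4$ is prime, then $P+1$ is a Hadamard order (Paley, 1933). The prime number theorem for arithmetic progressions thus gives $Nm/n\to1$. Padding the example with data points of zero variance shows that $q_{Nm,N}\le\rho_{n,N}\le q_{n,N}$. Now apply (1).

In (c), sufficiency is Proposition 1(b). For necessity, suppose $\rho_{n,1}=q:=q_{n,1}$. Consider all chains $R_0,\dots,R_n$ of positive semidefinite $n\times n$ matrices such that $\operatorname{Tr}R_0=1$, each $R_k-R_{k+1}$ is positive semidefinite of rank at most one, and (5) holds. These chains form a compact set, and Appendix B shows that $V_{k+1}\le qV_k$ along each of them.

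If the maximum of the continuous function $V_n/V_0$ were below $q^n$, applying it to successive groups of $n$ steps would give $\rho_{n,1}<q$. So some chain has equality in (7) for $k=0,\dots,n-1$. Equality must then hold in the inequalities that led to (6). For these $k$ and all $j$ and $x$,
$$\lambda_j(k)=c_je_k,\qquad e_{k+1}=qe_k,\qquad(R_k^2)_{xx}=(1-q)e_k(R_k)_{xx}.\tag{10}$$

Thus $\lambda_j(k)=c_1q^{k+j-1}$. For $k\le n-2$, the matrix $R_{k+1}=R_k-vv^\top$ retains the eigenvalues $\lambda_j(k)$ with $j\ge2$. If $h$ is a unit eigenvector of $R_k$ for one of them, then
$$0=\det\big(\lambda_j(k)I-R_{k+1}\big)=\langle v,h\rangle^2\prod_{l\ne j}\big(\lambda_j(k)-\lambda_l(k)\big).$$
The eigenvalues are distinct, so $v$ is parallel to the top eigenvector. Hence $R_0,\dots,R_{n-1}$ share an orthonormal eigenbasis $h_1,\dots,h_n$, in which $\lambda_j(k)$ belongs to $h_{j+k}$, with indices modulo $n$.

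For fixed $x$, the last equation of (10) becomes the circulant system
$$\sum_{j=1}^nc_j(c_j-1+q)\,h_{j+k}(x)^2=0\qquad(k=0,\dots,n-1).$$
By (4), its eigenvalue at an $n$-th root of unity $\omega$ is
$$\sum_jc_j(c_j-1+q)\,\omega^{j-1}=\frac{q(1-q)^2(1-\omega)}{(1-q\omega)(1-q^2\omega)}.$$
This vanishes only at $\omega=1$. So $h_j(x)^2$ does not depend on $j$, and must equal $1/n$. The matrix $\sqrt n\,(h_1,\dots,h_n)$ is a Hadamard matrix. ∎

### E. Proof of Proposition 3

**A stable finite example.** Take $\mathcal E(p')$ with $p<p'<q_{r,N}$ and $d_t=-1$. Change the signs of rows so that the last column of each $H^i$ consists of ones. Keep only the set $A$ made of the $r$ data points and $z_0,\dots,z_{T-1}$. Under each kernel, add independent noise of variance $\nu$ at every point, and call the resulting positive definite matrices $C^i$.

Under kernel $i$, a data point outside $B_i$ is pure noise. The noiseless covariance on the rest of $A$ is non-singular. So the gains and errors tend to those in (9) as $\nu\to0$. Fixing a small $\nu$, continuity gives the following property.

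> **(P)** For all covariance matrices in an open neighbourhood of $(C^1,\dots,C^N)$, and their common positive multiples, the run on $A$ uniquely picks $z_0,\dots,z_{T-1}$, with $e_{k+1}>pe_k$ at each of these steps.

Choose vectors $\phi^i(a)\in\mathbb R^{r+T}$ with Gram matrix $C^i$.

**Proof of (a).** Put $\phi=(\phi^1,\dots,\phi^N)$ and $\mathcal S=\{0\}\cup\phi(A)$. Let
$$\gamma^i(y,y')=\exp\Big(-\frac{\varepsilon^2}2|y^i-y'^i|^2-\frac{\varepsilon^4}2\sum_{l\ne i}|y^l-y'^l|^2\Big).$$
A first pick $s$ leaves error $\frac{\varepsilon^2}N\sum_{x\in\mathcal D}|\phi(x)-s|^2+O(\varepsilon^4)$. With $\bar C=\frac1N\sum_iC^i$, the origin therefore beats $\phi(a)$ for small $\varepsilon$ provided that
$$r\,\bar C_{aa}>2\sum_{x\in\mathcal D}\bar C_{xa}.$$
For a decoy the sum is at most zero. For a data point the sum is the smallest eigenvalue of its block, while $\bar C_{aa}$ is the mean eigenvalue and $r\ge3$. So the origin is picked first. Given its value, the covariance under $\gamma^i$ is $\varepsilon^2C^i+O(\varepsilon^4)$, and (P) applies.

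**Proof of (b).** We work on a lattice and then transfer the example to the line. Adjoin three symbols $o_1,o_2,o_3$ to $A$ to form $A^+$. Identify $A^+$ with the unit vectors of $\mathbb Z^{A^+}$, and put $o_0=0$. We call $o_0,\dots,o_3$ *anchors*, and the elements of $A^+\cup\{0\}$ *sites*. Extend $\phi^i$ additively to the lattice, with $\phi^i(o_j)=0$.

*Step 1: features that single out the sites.* For $\vartheta\in(-1,1)^{A^+}$, put $\varphi_a=\arcsin(1-\cos\vartheta_a)$ and
$$\Phi(v)=\big(1,\ \cos(\vartheta\cdot v),\ \sin(\vartheta\cdot v),\ \cos(\varphi\cdot v),\ \sin(\varphi\cdot v)\big).$$
Then $\langle\Phi(v),\Phi(v')\rangle=G(v-v')$, where $G(v)=1+\cos(\vartheta\cdot v)+\cos(\varphi\cdot v)$.

Every site is mapped into the hyperplane $\Pi=\{y:y_2+y_5=y_1\}$. For general $v$, the function $\cos(\vartheta\cdot v)+\sin(\varphi\cdot v)-1$ is analytic in $\vartheta$, with quadratic part
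$$\tfrac12\Big(\sum_av_a\vartheta_a^2-(\vartheta\cdot v)^2\Big).$$
This vanishes identically only if $v$ is a site. So for almost every $\vartheta$, no other lattice point is mapped into $\Pi$.

As functions of $\vartheta_a$, the expressions $\sin\vartheta_a$, $1-\cos\vartheta_a$ and $1-\cos\varphi_a$ vanish at zero to orders 1, 2 and 4. They are thus linearly independent, and for almost every $\vartheta$ the four vectors $\Phi(o_j)$ form a basis of $\Pi$. Fix $\vartheta$ with both properties. For $a\in A$ write $\Phi(a)=\sum_j\omega_{aj}\Phi(o_j)$. The first coordinate gives $\sum_j\omega_{aj}=1$.

*Step 2: the lattice kernels.* For $M>0$ and a large integer $W$, let $X$ be a Gaussian field with stationary covariance
$$K^i(v)=\Big(G(v)+\frac{M^2}W e^{-|\phi^i(v)|^2/(2M)}\Big)\,t(v),\qquad t(v)=\prod_a\Big(1-\frac{|v_a|}W\Big)_+.$$
Here $t(v-v')=\langle\chi_v,\chi_{v'}\rangle$, where $\chi_v$ is the normalised indicator of the box $v+\{1,\dots,W\}^{A^+}$. Thus $X(v)$ is represented by a vector $\Psi(v)\otimes\chi_v$ with $|\Psi(v)|\ge1$.

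Put $Y_a=X(a)-\sum_j\omega_{aj}X(o_j)$. A unit shift changes $t$ by at most $1/W$, so the terms in $G$ cancel to that order. For fixed $M$,
$$\operatorname{Cov}(Y_a,X(v))=O(1/W)\quad\text{uniformly in }v.\tag{11}$$
On differences of sites, $t(v)=1-|v|_1/W+O(W^{-2})$. Hence $W\operatorname{Cov}(Y)$ converges as $W\to\infty$ to a matrix $\Sigma^i$. Expanding the exponential shows that $\Sigma^i=MC^i+O(1)$ as $M\to\infty$. Fix $M$ so that $(\Sigma^i/M)_i$ lies in the neighbourhood in (P).

The covariance of the anchors has a non-singular limit. Given the anchors, the covariance on $A$ is therefore $W^{-1}(\Sigma^i+o(1))$. Now condition on the anchors and on $z_0,\dots,z_{k-1}$, where $k<T$. For large $W$, the unique best site is $z_k$, and its gain is at least $c/W$ for a constant $c>0$.

*Step 3: other lattice points lose.* Let $v$ be a non-site with $|v|_\infty\le W$. Its conditional covariances with the data are $O(1/W)$, uniformly in $v$. This follows from (11), because the regression coefficients of the data on the picked decoys stay bounded.

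At least a fraction $(|v|_\infty-1)/W$ of the box of $v$ lies outside the boxes of all sites. The conditional variance of $X(v)$ is at least this fraction. So the gain of $v$ is below $c/W$ once $|v|_\infty$ exceeds a constant independent of $W$.

For each of the finitely many remaining non-sites, the conditional variance tends to $\operatorname{dist}(\Phi(v),\Pi)^2>0$, since the decoys lower it by only $O(1/W)$. Its gain is then $O(W^{-2})$. Fix $W$ so large that $z_k$ beats all these points, for every $k<T$.

*Step 4: forcing the anchors.* Add $L^{4-j}$ copies of $o_j$ to the data. The $\chi_v$ are linearly independent, and so are the $X(v)$. Given $o_0,\dots,o_{j-1}$, only the choice $v=o_j$ removes all the variance at $o_j$. For large $L$, the first four picks among the finitely many $v$ with $|v|_\infty\le W$ are thus the anchors. After that the copies contribute nothing.

*Step 5: transfer to an interval.* Number the coordinates $a=0,1,\dots$ and set $\pi(v)=\sum_av_a(2W+1)^a$. Let $\psi$ be a smooth positive definite function supported in $(-\frac12,\frac12)$, with $\psi(0)=1$ and $|\psi|<1$ elsewhere. Define
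$$\gamma^i(s,s')=\sum_vK^i(v)\,\psi\big(s-s'-\pi(v)\big).$$
This finite sum is smooth and has a non-negative Fourier transform, so it is a stationary kernel. Place each site $a$ at $\pi(a)$.

The map $\pi$ has no zero with $0<|v|_\infty\le2W$. A real point is therefore either uncorrelated with all sites, or of the form $\pi(v)+y$ with $|v|_\infty\le W$ and $|y|<\frac12$. In the second case it has variance $K^i(0)$ and covariance $\psi(y)K^i(v-a)$ with each site $a$. While only sites have been picked, its gain is at most $\psi(y)^2$ times the gain of $v$, with equality at $y=0$.

On any interval containing the sites, the first $T+4$ picks are thus the same as on the lattice. Rescale that interval to $[0,1]$. ∎

### F. Proof of Proposition 4

Normalise $e_0=1$. Put $L=\ln(1/\alpha)$ and
$$I(L)=\sum_j\max(0,L+\ln\Lambda_j)=\int_{-\infty}^LD(y)\,dy .$$
By (2), for all $L$ beyond some $L_0$ we have $D(L)\ge2$ and
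$$\sum_{j>D(L)}\Lambda_j\le\sum_{l\ge0}2^{l+1}D(L)e^{-L-l}\le8D(L)e^{-L}.\tag{12}$$
For each fixed $B>0$ we have $I(L)\ge BD(L-B)\sim BD(L)$. Hence $D(L)=o(I(L))$ and $I(L\pm B)\sim I(L)$. Also $L=o(I(L))$, because $D\to\infty$. By (12), the sum in part (a) lies between $I(L)$ and $I(L)+9D(L)$, so it is asymptotic to $I(L)$.

**Upper bound.** Let $E(L)=80D(L)e^{-L}$ and fix $B>0$. Suppose $L\ge L_0$ and $e_k\le E(L-B)$, so that $e_k\le e^BE(L)$. Apply (8) with $r=D(L)$, together with (1) and (12). This gives $e_{k+t}\le E(L)$ for
$$t=\big\lceil(B+\ln10)\,D(L)/\kappa_N\big\rceil .$$
Use this on the levels $\dots,L-2B,L-B,L$, starting from a level in $[L_0,L_0+B)$. By (8), that first level is reached in a bounded number of steps. Since $B\sum_{l\ge0}D(L-lB)\le I(L+B)$, the error is at most $E(L)$ after
$$O(L)+\frac{B+\ln10}{B\,\kappa_N}\,I(L+B)$$
steps. As $B$ is arbitrary, $(1+o(1))I(L)/\kappa_N$ steps suffice, uniformly over $\mathcal C$.

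By (2), $E(L)\to0$, so from then on $u_k\ge1/2$. Each later step that does not stop the algorithm gains more than $\alpha/2$. There are at most $160D(L)=o(I(L))$ such steps.

**Lower bound.** Fix $r\ge2$, $p<q_{r,N}$ and $J$ with $\sum_{j\le J}\Lambda_j>1>\sum_{j>J}\Lambda_j$. For each $b\ge1$ with $\Lambda_{J+br}\ge2\alpha$, take an independent copy of $\mathcal E(p)$ with its covariances multiplied by $\Lambda_{J+br}/2$. Add $J$ independent data points with variances $\sigma\Lambda_1,\dots,\sigma\Lambda_J$, where $\sigma\in(0,1)$ is chosen to make $e_0=1$. The $r$ non-zero eigenvalues of copy $b$ are below $\Lambda_{J+br}$, so the instance belongs to $\mathcal C$.

By independence, every pick inside a copy is the next decoy of that copy. By (9), decoy $t$ of copy $b$ has gain above $\alpha$ whenever $\Lambda_{J+br}p^t\ge2\alpha$. While such a decoy is unpicked, the error exceeds $\alpha$ and the next step does not stop the algorithm. The number of these decoys is at least
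$$\sum_{b\ge1}\frac{\max\big(0,\ln(\Lambda_{J+br}/2\alpha)\big)}{\ln(1/p)}\ \ge\ \frac{I(L-\ln2)-O(L)}{r\ln(1/p)} .$$
By (1), $r\ln(1/p)$ can be taken arbitrarily close to $\kappa_N$. This proves (a).

For (b), we have $I(L)\sim\frac a{a+1}L^{(a+1)/a}$ and $E(L)=e^{-(1-o(1))L}$. We have shown that the worst-case error exceeds $e^{-L}$ for $(1-o(1))I(L)/\kappa_N$ steps, and is at most $E(L)$ after $(1+o(1))I(L)/\kappa_N$ steps. Solving for $L$ gives the claim. ∎
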